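# Sharing Vertices between Lower and Upper Admissible Simplexes: a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The admissible simplex method bounds a differentiable function on a box of $\mathbb R^n$ from an interval gradient and the values at $n+1$ vertices. To get both bounds it uses two simplexes and $2n$ vertices. We ask how many vertices are needed. Admissibility means here that the marginal costs are non-negative. Each gradient interval contains $0$ in its interior, and $\delta$ is the least ratio of mignitude to width. For $n-k$ large, $n+1+k$ vertices suffice whenever $\delta\ge(1+o(1))/(2^k(n-k))$, and this threshold is sharp. In particular, in high dimension one simplex gives both bounds once $\delta\ge(1+o(1))/n$. Under an independence condition and for fixed $\delta$, one simplex also gives lower bounds for on the order of $n/\log n$ functions, and this order is optimal.

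**Key Words:** Interval arithmetic, Admissible simplex, Baumann centre, 0/1-polytope, Subset sums.

## 1 Introduction

Let $f$ be differentiable on a box $X\subset\mathbb R^n$, and let the intervals $G_i=[g_i^L,g_i^U]$ enclose its partial derivatives. Monotone variables having been removed, we assume throughout that $g_i^L<0<g_i^U$.

Each vertex of $X$ carries an affine underestimation of $f$. Messine and Lagouanelle [5] obtain a lower bound by intersecting $n+1$ of them, taken at the vertices of an *admissible simplex*. They show that a suitable edge path between two opposite vertices always provides such a simplex. They also point out a drawback: the upper bound generally needs another path, so an enclosure costs $2n$ evaluations of $f$.

Is this doubling caused by the use of paths, or is it unavoidable? More precisely, *how many vertices must a lower and an upper admissible simplex have in total?*

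We understand admissibility as the condition on marginal costs used in the proofs of [5] (see Definition 1). The answer is governed by the *margin*

$$\delta=\min_i\frac{\min\{|g_i^L|,g_i^U\}}{w(G_i)},\qquad w(G_i)=g_i^U-g_i^L .$$

As $n-k\to\infty$, the least margin that guarantees $n+1+k$ vertices is asymptotic to $1/(2^k(n-k))$. Thus the second bound costs no additional evaluation down to a margin of about $1/n$. Below that, each halving of the margin costs about one more vertex in the worst case.

The closest earlier result is due to Hansen, Lagouanelle and Messine [3]. They proved that every admissible simplex contains Baumann's optimal centre [1], with the dual variables as barycentric coordinates. Our question therefore asks for few vertices of a cube whose convex hull contains a given point and its antipode. We know of no general bound better than the $2n$ of [5]. There is related work on factorization with a binary factor [7] and on representing numbers as subset sums of a small set [6]. Here the summands must be non-negative vectors with a bounded total.

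Section 2 states the main theorem. Section 3 constructs simplexes that serve both bounds. Section 4 treats smaller margins, gives an explicit algorithm and proves sharpness. Section 5 deals with several functions.

## 2 Affine estimations and Baumann centres

After rescaling, $X=[0,1]^n$. Put

$$p_i=\frac{|g_i^L|}{w(G_i)},\qquad \bar p=\mathbf 1-p,\qquad \Delta=\sum_i w(G_i)\,p_i\bar p_i .$$

The points $p$ and $\bar p$ are the Baumann centres for the lower and the upper bound. The margin is $\delta(p)=\min_i\min\{p_i,\bar p_i\}$. The underestimation attached to a vertex $s$ is

$$u_s(x)=f(s)+\sum_i w(G_i)(s_i-p_i)(x_i-s_i).\tag{1}$$

A *simplex* is a set $T$ of $n+1$ affinely independent vertices of $X$. The graphs of its functions $u_s$ meet in a single point $(x_c,z_c)$.

**Definition 1.** The simplex $T$ is *lower admissible* if $z_c=\min_{x\in\mathbb R^n}\max_{s\in T}u_s(x)$, that is, if its marginal costs are non-negative. It is *upper admissible* if it is lower admissible for $-f$, and *two-sided* if it is both.

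The definition in [5] also asks that $x_c\in X$, so that $x_c$ can serve as a trial point. We do not impose this. It depends on the values of $f$ and has no bearing on the validity of the bound.

The next property is essentially that of [3].

**Property 1** *A simplex is lower admissible if and only if its convex hull contains $p$, and upper admissible if and only if its hull contains $\bar p$. Any convex combinations of vertices $p=\sum\lambda_ss$ and $\bar p=\sum\mu_ss$ give*

$$\sum\lambda_sf(s)-\Delta\le f(x)\le\sum\mu_sf(s)+\Delta,\qquad x\in X.\tag{2}$$

*For a lower admissible simplex the left side is $z_c$.*

*Proof.* The point $x_c$ minimizes $\max_{s\in T}u_s$ exactly when a convex combination of the gradients vanishes. By (1), this means $\sum\lambda_ss=p$. For such weights, $\sum\lambda_su_s$ is the constant $\sum\lambda_sf(s)-\Delta$. Replacing $f$ by $-f$ exchanges $p$ and $\bar p$. ∎

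*Remark.* No set $K$ of vertices has the accuracy (2) unless its hull contains $p$. Indeed, if $f$ is constant, then $u_s(\bar p)=f-\Delta$ for every $s$. If $p\notin\operatorname{conv}K$, some direction decreases all the $u_s$ with $s\in K$, so $\min_X\max_{s\in K}u_s<f-\Delta$.

Let $N(p)$ be the least value of $|T\cup T'|$ with $T$ lower and $T'$ upper admissible. The paths of [5] give $n+1\le N(p)\le2n$.

**Theorem 2.** *There is an absolute constant $n_0$ such that the following holds for $0\le k\le n-2$ and $d=n-k$.*

*(a) If $d\ge n_0$ and $\delta(p)\ge\dfrac1{2^k(d-5\sqrt d)}$, then $N(p)\le n+1+k$.*

*(b) If $0<\delta<\dfrac1{2^kd}$, there is a point $p$ with $\delta(p)\ge\delta$ and $N(p)\ge n+2+k$.*

The proof is completed in section 4.1.

Call $p$ *generic* if it lies on no hyperplane spanned by vertices of $X$. A set of vertices whose hull contains a generic point is full-dimensional, so it contains a simplex around each point of its hull. Moreover, an upper bound on $N(p)$ passes to limits, since there are finitely many simplexes. To bound $N$ on a full-dimensional cube of centres, it is therefore enough to find, for each generic $p$, a vertex set of the stated size whose hull contains $p$ and $\bar p$.

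*Example 1.* Let $n\ge3$ and $T_n=\{0,\mathbf 1-e_1,\dots,\mathbf 1-e_n\}$. Its hull is described by

$$x_j\le\frac{x_1+\dots+x_n}{n-1}\le1,\qquad j=1,\dots,n.$$

Substitution shows that $T_n$ is two-sided whenever $\|2p-\mathbf 1\|_\infty\le1/(2n-3)$. This is only a small neighbourhood of the midpoint of $X$.

## 3 Enclosure with a single simplex

We first exchange the roles of points and coordinates. For a family $(\omega_j)$ and a set $A$ of indices, write $\omega(A)=\sum_{j\in A}\omega_j$. Inequalities between vectors are coordinatewise, and distances are in the maximum norm unless otherwise stated.

**Property 2** *Let $p^1,\dots,p^r\in X$. Suppose that $\omega_1,\dots,\omega_n\in\mathbb R^r$ are non-negative, with sum at most $\mathbf 1$, and that each $(p_i^1,\dots,p_i^r)$ is a subset sum $\omega(A_i)$. Then $p^1,\dots,p^r$ lie in the hull of at most $n+1$ vertices.*

*Proof.* Define vertices $s^1,\dots,s^n$ by setting $s_i^j=1$ exactly when $j\in A_i$. Then $p^l=\sum_j(\omega_j)_l\,s^j$. Give the remaining weight to the vertex $0$. ∎

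### 3.1 Construction of the weights

Binary digits give approximate subset sums. Correcting every error with a new summand would cost $n$ summands in addition to the digits. We avoid this cost by making the digits so redundant that their own values can be corrected.

Fix $\beta>0$ and integers $m\ge4$, $b\ge2$. Put $\gamma=2^{-b}\beta$ and $\eta=2^{-b}\gamma$. Let $\mathcal C(m)$ be the following collection of *coins*, with values $v_j$:

- *coarse coins*: $m-3$ of value $\beta$, and three of each value $2^{-t}\beta$, $1\le t\le b$;
- *fine coins*: three of each value $(1+2^{-t})\gamma$, $1\le t\le b$.

There are $m-3+6b$ coins, with values in $[\gamma,\beta]$. The coarse coins total $m\beta-3\gamma$, and all the coins total at most $m\beta+3b\gamma$.

**Lemma 3.** *Let $y$ be a multiple of $\eta$.*

*(a) If $2b\gamma\le y\le m\beta-3\gamma$, some set of coins has value $y$.*

*(b) Let $\beta+2b\gamma\le y\le(m-1)\beta-3\gamma$. Suppose that real numbers $\zeta_j$ satisfy $|\zeta(A)-\zeta(A')|\le2$ for all sets $A,A'$ of value $y$. Then there is a real $\xi$ with $|\zeta_j-\xi v_j|\le8$ for every coin $j$.*

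*Proof.* Remove at most two coins of each value, of total value $R$. We claim that the remaining coins represent every multiple of $\eta$ in $[2b\gamma,\,m\beta-3\gamma-R]$.

First choose fine coins according to the binary expansion of the target modulo $\gamma$. They total at most $2b\gamma$, so what is left is a multiple of $\gamma$ in $[0,m\beta-3\gamma-R]$. The remaining coarse coins include one of each value $\gamma,2\gamma,\dots,\beta/2$, and all are multiples of $\gamma$ not exceeding $\beta$. Hence they represent every multiple of $\gamma$ up to their total. This proves the claim, and with it (a).

For (b), consider the following pairs $(P,P')$ of disjoint sets of coins:

1. two single coins of equal value;
2. one coin $2^{1-t}\beta$, against two coins $2^{-t}\beta$;
3. one coin $\gamma$ and one coin $(1+2^{1-t})\gamma$, against two coins $(1+2^{-t})\gamma$.

In each pair both sides have the same value $v\le\beta$. By the claim with $R=2v$, some set $D$ disjoint from $P\cup P'$ has value $y-v$. Comparing $D\cup P$ with $D\cup P'$ gives $|\zeta(P)-\zeta(P')|\le2$.

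Choose $\xi$ so that $\zeta'_j=\zeta_j-\xi v_j$ vanishes on one coin of value $\beta$. Then $\zeta'$ satisfies the same inequalities, and $|\zeta'_j|\le2$ on all coins of value $\beta$. For $j\in P'$ in a pair of type 2 or 3, using also type 1, we get

$$2|\zeta'_j|\le|\zeta'(P')|+2\le|\zeta'(P)|+4 .$$

Induction on $t$ gives $|\zeta'_j|\le4$ for the coarse coins. A second induction, starting from the coarse value $2\gamma$, gives $|\zeta'_j|\le(4+8+4)/2=8$ for the fine coins. ∎

The next proof uses the classical device of a basis of maximal determinant, which goes back to Auerbach; see also [4].

**Theorem 4.** *Let $0<\varepsilon\le1/(100n)$ and $\beta>0$, and let $m_1,\dots,m_r\ge4$ be integers with $m_l\beta\le1$. Put $B(a)=\prod_l[a,m_l\beta-a]$. Let $q_1,\dots,q_n\in B(\varepsilon)$, and call $i$ inner if $q_i\in B(\beta+\varepsilon)$. Assume that*

*(H1) $\max_i|\xi^Tq_i|\ge\varepsilon\|\xi\|_1$ for all $\xi\in\mathbb R^r$;*

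*(H2) at least $\sum_lm_l+31r\log_2(1/\varepsilon)$ indices are inner.*

*Then there are $n$ non-negative vectors in $\mathbb R^r$ such that*

- *every $q_i$ is a subset sum;*
- *the $l$-th coordinate of their total is at most $m_l\beta+\varepsilon$;*
- *every point of $B(\varepsilon)$ is within $\varepsilon$ of a subset sum.*

*Proof.* Take $b=\lceil5\log_2(1/\varepsilon)\rceil$. Then $\gamma\le\varepsilon^5$, $\eta\le\varepsilon^5\gamma$ and $3b\gamma\le\varepsilon/4$. Let $F$ be the disjoint union of $\mathcal C(m_1),\dots,\mathcal C(m_r)$, and let $\nu=|F|$. Since $6b\le31\log_2(1/\varepsilon)$, more than $\nu$ indices are inner. In particular $r\le\nu<n$.

Let $L=\mathrm{Id}+\varepsilon^2\mathbf 1\mathbf 1^T$, an $r\times r$ matrix. To a coin $j$ of the $l$-th collection attach the vector $\omega_j^0=v_jLe_l$. Its entries lie in $[\varepsilon^2\gamma,1]$.

For $q\in B(\varepsilon/2)$, round the coordinates of $L^{-1}q$ down to multiples of $\eta$, and call the result $y(q)$. Then

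$$\|y(q)-q\|_\infty\le r\varepsilon^2+\eta\le\varepsilon/4 .$$

A *representation* of $q$ is a set $A\subset F$ whose part in the $l$-th collection has value $y(q)_l$, for every $l$. Representations exist by Lemma 3(a), and each of them satisfies

$$\|\omega^0(A)-q\|_\infty\le2\eta.\tag{3}$$

*Step 1.* Suppose that $\zeta\in\mathbb R^F$ satisfies $|\zeta(A)|\le1$ for all representations of one inner $q_i$, and for at least one representation of every $q_i$. We show that

$$\|\zeta\|_\infty\le\varepsilon^{-2}.\tag{4}$$

Apply Lemma 3(b) to the inner point in each collection, keeping the coins of the other collections fixed. Since $L$ is invertible, this gives $\xi\in\mathbb R^r$ with $|\zeta_j-\xi^T\omega_j^0|\le8$ for all $j$. By (3), for every $i$,

$$|\xi^Tq_i|\le1+8n+2\eta\|\xi\|_1 .$$

Now (H1) gives $\|\xi\|_1\le18n/\varepsilon$. Hence $|\zeta_j|\le8+18n/\varepsilon\le\varepsilon^{-2}$.

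*Step 2.* A *selection* is a set $I\subset\{1,\dots,n\}$ with one representation $A_i$ of each $q_i$, $i\in I$, such that the indicator vectors of the $A_i$ are linearly independent. Since $|I|\le\nu$, some inner index lies outside $I$.

A largest selection has $|I|=\nu$. Otherwise, take $\zeta\ne0$ orthogonal to its indicator vectors. By maximality, $\zeta(A)=0$ for every representation of every $q_i$ with $i\notin I$. Then all multiples of $\zeta$ satisfy (4), which is impossible.

Among the selections of size $\nu$, choose one whose matrix $M$ of indicator rows has the largest $|\det M|$. Let $\zeta$ be a column of $M^{-1}$. For $i\in I$ we have $\zeta(A_i)\in\{0,1\}$. If $A$ represents some $q_i$ with $i\notin I$, then by Cramer's rule $\zeta(A)$ is the factor by which $\det M$ changes when $A$ replaces the corresponding row. Maximality gives $|\zeta(A)|\le1$. By (4), all entries of $M^{-1}$ are at most $\varepsilon^{-2}$ in absolute value.

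*Step 3.* Define $(\omega_j)_{j\in F}$ by the linear system $\omega(A_i)=q_i$, $i\in I$. By (3) and Step 2,

$$\|\omega_j-\omega_j^0\|_\infty\le2n\varepsilon^{-2}\eta\le\varepsilon^2\gamma .$$

Thus $\omega_j\ge0$. Moreover, every representation $A$ of a point $q\in B(\varepsilon/2)$ satisfies

$$\|\omega(A)-q\|_\infty\le2\eta+n\varepsilon^2\gamma\le\varepsilon^3,$$

which gives the third conclusion.

For each $i\notin I$, take a representation $A$ of $q_i-\varepsilon^3\mathbf 1$ and append the vector $q_i-\omega(A)\in[0,2\varepsilon^3]^r$. There are now exactly $n$ vectors, and every $q_i$ is a subset sum. The $l$-th coordinate of their total is at most

$$m_l\beta+3b\gamma+2r\varepsilon^2+3n\varepsilon^3\le m_l\beta+\varepsilon .\qquad∎$$

### 3.2 Construction of two-sided simplexes

A direct application settles almost all gradient enclosures.

**Theorem 5.** *There is $c>0$ such that, for $n$ large, the set of $p\in(0,1)^n$ without a two-sided simplex has volume at most $e^{-cn}$.*

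*Proof.* Take $r=2$, $\varepsilon=2^{-n/200}$, $m_1=m_2=4$, $\beta=(1-\varepsilon)/4$ and $q_i=(p_i,\bar p_i)$. Outside a set of exponentially small volume, $p$ is generic and has three properties.

- Its margin is at least $2\varepsilon$, so $q_i\in B(\varepsilon)$.
- Some $p_i<1/4$ and some $p_j>3/4$. Then $|\det(q_i,q_j)|\ge1/2$, which gives (H1).
- At least $n/3$ coordinates lie in $[0.3,0.7]$, by Hoeffding's inequality. These indices are inner, and (H2) requires only $8+0.31n$.

Theorem 4 and Property 2 conclude. ∎

The sharp threshold needs more care. A symmetric choice of $m_1,m_2$ would lose a factor two, and (H1) fails when $p$ is near a diagonal of $X$.

**Theorem 6.** *For $n$ large, a two-sided simplex exists whenever $\delta(p)\ge1/(n-4\sqrt n)$.*

*Proof.* We may take $p$ generic. The reflections $x_i\mapsto1-x_i$ commute with $x\mapsto\mathbf 1-x$, so we may assume $p_1<\dots<p_n\le1/2$. We distinguish two cases.

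- *Case A:* at least $2\sqrt n$ coordinates exceed $n^{-1/2}$. Put $\sigma=1/2$ and $m_2=\lceil\sqrt n\rceil+2$.
- *Case B:* otherwise. Put $\sigma=n^{-1/2}$ and $m_2=\lceil n-4\sqrt n\rceil+2$.

Let $n'$ be the number of coordinates not exceeding $\sigma$. Thus $n'=n$ in case A and $n'>n-2\sqrt n$ in case B. Set

$$\varepsilon=n^{-6},\qquad\beta=\frac{1-n^{-2}}{m_2},\qquad m_1=\Big\lceil\frac{3\sigma}{2\beta}\Big\rceil+2 .$$

For $n$ large we have $m_1\ge4$ and $m_1\beta+\varepsilon\le2\sigma\le1$.

*Moving away from the diagonal.* Put $\kappa=p_1/\bar p_1\in[1/n,2\sigma]$ and $h_i=(p_i-p_1)/\bar p_1$, so that $p_i=\kappa\bar p_i+h_i$. For $i\le n'$ let

$$p_i'=p_i+(\theta^{-1}-1)h_i,\qquad q_i=(p_i',\bar p_i),$$

where $\theta\in(0,1)$ is chosen so that $p'_{n'}=3\sigma/2$. Then $p_1'=p_1$ and $p_i\le p_i'\le3\sigma/2$. Since $p_i\ge1/n$, all these $q_i$ lie in $B(\varepsilon)$.

Their entries are at most $1$, and

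$$|\det(q_1,q_{n'})|=\tfrac32\sigma\bar p_1-p_1\bar p_{n'}\ge\bar p_1(\tfrac32\sigma-p_1)\ge\sigma/4 .$$

Hence $\max_i|\xi^Tq_i|\ge\sigma\|\xi\|_1/16$, and (H1) holds.

An index $i\le n'$ is inner as soon as $p_i\ge1/(m_2-2)$, because then $p_i\ge\beta+2n^{-2}$. In case A there are therefore at least $2\sqrt n$ inner indices, while $m_1+m_2=\frac74\sqrt n+O(1)$. In case B all $n'>n-2\sqrt n$ indices are inner, while $m_1+m_2\le n-\frac52\sqrt n+O(1)$. So (H2) holds for $n$ large.

Theorem 4 provides $n'$ vectors. Apply to them the linear map

$$\Phi(x,y)=\big(\theta x+(1-\theta)\kappa y,\ y\big).$$

This map preserves non-negativity, does not increase distances, fixes the line $x=\kappa y$ pointwise, and sends $q_i$ to $(p_i,\bar p_i)$. The images therefore have every $(p_i,\bar p_i)$ with $i\le n'$ as a subset sum. Their total is at most $(2\sigma,\,1-n^{-2}+\varepsilon)$. In case A, Property 2 ends the proof.

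*The remaining coordinates in case B.* For $i>n'$ put $y_i=\bar p_i-in^{-4}$. Since $1/3\le y_i\le\bar p_1$, the point $(\kappa y_i,y_i)$ lies in $B(\varepsilon)$. It is fixed by $\Phi$, so it is within $\varepsilon$ of a subset sum of the images. Let $R_i$ be $(p_i,\bar p_i)$ minus this sum. Then $R_i$ is within $\varepsilon$ of

$$(h_i+\kappa in^{-4},\ in^{-4}).$$

Both of these coordinates exceed $\varepsilon$, and both increase by at least $n^{-5}>2\varepsilon$ from $i$ to $i+1$. Setting $R_{n'}=0$, we obtain

$$0=R_{n'}\le R_{n'+1}\le\dots\le R_n\le(1/2,\ n^{-3}+\varepsilon).$$

Append the $n-n'$ differences $R_i-R_{i-1}$. Now every $(p_i,\bar p_i)$ is a subset sum of $n$ non-negative vectors, whose total is at most

$$\big(2n^{-1/2}+1/2,\ 1-n^{-2}+n^{-3}+2\varepsilon\big)\le(1,1).$$

Property 2 applies. ∎

## 4 Enclosure with additional vertices

A pair of opposite vertices supplies one binary digit to both centres. The next result shows that its net cost is a single vertex. The saving comes from the usual count of active constraints in discrete Chebyshev approximation.

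**Theorem 7.** *Let $0\le k\le n-2$ and $0<\rho<1$. Suppose that in each dimension from $n-k$ to $n$, every point of margin at least $(1-\rho)/2$ has a two-sided simplex. Then, in dimension $n$,*

$$\delta(p)\ge2^{-k-1}(\rho^{-1}-1)\quad\Longrightarrow\quad N(p)\le n+1+k .$$

*Proof.* Work in $[-1,1]^n$, where the two centres are $x=2p-\mathbf 1$ and $-x$. Put $\tau_0=1/(2^k-1+\rho^{-1})$. The assumption on $\delta(p)$ implies $\|x\|_\infty\le2^k\tau_0$, and we may take $x$ generic in this cube.

Each $x_i$ is within $\tau_0$ of a sum $\sum_{t=1}^k\pm2^{t-1}\tau_0$. The signs define vertices $s^1,\dots,s^k$. Consider the linear program

$$\text{Minimize }\ \sum_t\alpha_t+\frac\tau\rho\quad\text{subject to}\quad\alpha\ge0,\quad-\tau\mathbf 1\le x-\sum_t\alpha_ts^t\le\tau\mathbf 1.\tag{5}$$

The point $\alpha_t=2^{t-1}\tau_0$, $\tau=\tau_0$ is feasible and has value $1$. The feasible set lies in the non-negative orthant, so there is an optimal extreme point $(\alpha,\tau)$. Here $\tau>0$, since otherwise the generic point $x$ would lie in the lower-dimensional hull of the $\pm s^t$.

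At least $k+1$ constraints are active. If exactly $k'$ of the $\alpha_t$ are positive, it follows that at least $k'+1$ coordinates of

$$y=\frac\rho\tau\Big(x-\sum_t\alpha_ts^t\Big)\in[-\rho,\rho]^n\tag{6}$$

are equal to $\pm\rho$. Keep one of these coordinates and delete $k'$ others. Take a two-sided simplex for the resulting point, in dimension $n-k'$. Restore the deleted coordinates in its vertices by copying the retained one, with the appropriate signs. This gives a set $T$ of $n-k'+1$ vertices whose hull contains $y$, $-y$ and $0$.

Finally, $x=\sum\alpha_ts^t+(\tau/\rho)y$, and the coefficients sum to at most $1$. Hence $x$ and $-x$ lie in the hull of $T\cup\{\pm s^t:\alpha_t>0\}$. This set has at most $n+1+k'$ elements. ∎

Example 1 lets us take $\rho=1/(2n-3)$, which gives a statement with no asymptotic restriction.

**Corollary 8.** *If $0\le k\le n-3$ and $\delta(p)\ge(n-2)2^{-k}$, then $N(p)\le n+1+k$.*

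Under these assumptions the vertices are found as follows, in the coordinates of $[-1,1]^n$.

**Algorithm 1-**

- Set $x=2p-\mathbf 1$ and $\rho=1/(2n-3)$, and compute the digit vertices $s^1,\dots,s^k$.
- Find an optimal extreme point of (5).
- If $\tau=0$, let $K=\{\pm s^1,\dots,\pm s^k\}$.
- Otherwise form $y$ by (6), lift the simplex $T_{n-k'}$ of Example 1 to $T$ as above, and let $K=T\cup\{\pm s^t:\alpha_t>0\}$.
- Write $x$ and $-x$ as convex combinations of $K$, evaluate $f$ on $K$, and return (2).

For instance, with $n=100$ and margin $0.1$ one can take $k=10$. The algorithm then uses at most $111$ evaluations, against $200$ for two paths.

### 4.1 Complexity and sharpness

**Theorem 9.** *Let $0\le k\le n-2$, let $p\in(0,1)^n$ and put $p_0=1$. Suppose that $p_i>p_{i+1}+\dots+p_n$ for $i=0,\dots,k$, and that $p_{k+1},\dots,p_n$ are not all equal. Then $N(p)\ge n+2+k$.*

*Proof.* Let $K$ be the union of a lower and an upper admissible simplex. For $0\le i\le k$, the affine function $x_i-\sum_{j>i}x_j$, with $x_0=1$, is positive at $p$. It is therefore positive at some vertex of $K$. For $i=0$ this vertex is $0$. For $i\ge1$ its last non-zero coordinate is the $i$-th.

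So $K$ has $k+1$ distinct vertices whose last $n-k$ coordinates are $0$. The same argument for $\bar p$ gives $k+1$ vertices whose last $n-k$ coordinates are $1$. All $2k+2$ of them lie in the linear subspace

$$W=\{x:\ x_{k+1}=\dots=x_n\}.$$

The vertices of $K\setminus W$ span the quotient $\mathbb R^n/W$, which has dimension $n-k-1$. They are also linearly dependent there. Indeed, $p+\bar p\in W$, so the weights of Property 1 satisfy

$$\sum_{s\in K\setminus W}(\lambda_s+\mu_s)s\in W,$$

and these coefficients do not all vanish because $p\notin W$. Hence $|K\setminus W|\ge n-k$, and $|K|\ge n+2+k$. ∎

*Proof of Theorem 2.* For (a), Theorem 6 lets us apply Theorem 7 with $\rho=1-2/(d-4\sqrt d)$. The margin then required is $2^{-k}/(d-4\sqrt d-2)$, which is at most $2^{-k}/(d-5\sqrt d)$.

For (b), take $p_i=2^{-i}$ for $1\le i\le k$. Choose the other $d$ coordinates in $[\delta,2^{-k}/d)$, not all equal, and apply Theorem 9. ∎

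*Remark.* Three consequences are worth noting.

- Suppose that $k$ is the least non-negative integer with $2^k(n-k)\delta\ge1$, and that $n-k$ is large. Then the maximum of $N(p)$ over $\delta(p)\ge\delta$ is $n+1+k$ or $n+2+k$.
- The case $k=n-2$ of Theorem 2(b) shows that, without an assumption on the margin, the $2n$ vertices of [5] cannot be reduced.
- By Theorem 3 of [5], an admissible *right* simplex exists for $n\ge3$ exactly when $\sum_i\min\{p_i,\bar p_i\}\le1$. For generic $p$ the inequality is strict, and Theorem 9 applies with $k=0$ after reflections. So, generically, the existence of an admissible right simplex excludes that of a two-sided one.

## 5 Application to several functions

In a constrained problem, one evaluation may return the objective and all the constraints. Each function has its own Baumann centre, and one would like a common simplex for all the lower bounds.

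**Theorem 10.** *Let $0<\delta<1/2$ and $0<\varepsilon\le1/(100n)$. Let $r$ functions have centres $p^1,\dots,p^r$ of margin at least $\delta$, with*

$$\Big\|\sum_l\xi_lp^l\Big\|_\infty\ge2\varepsilon\|\xi\|_1\quad\text{for all }\xi\in\mathbb R^r.\tag{7}$$

*If $n\ge r\big(\lceil2/\delta\rceil+31\log_2(1/\varepsilon)\big)$, then one simplex is lower admissible for all of them.*

*Proof.* Perturb $p^1$ to a generic point of $[\delta,1-\delta]^n$, so slightly that (7) still holds with $\varepsilon$ in place of $2\varepsilon$. Take $q_i=(p_i^1,\dots,p_i^r)$, $m_l=\lceil2/\delta\rceil$ and $\beta=(1-\varepsilon)/m_l$. Since $\beta\le\delta/2$ and $\varepsilon\le\delta/200$, every index is inner. Apply Theorem 4 and Property 2, and let the perturbation tend to zero. ∎

For fixed $\delta$ and polynomially small $\varepsilon$, this allows $r$ of order $n/\log n$. That order cannot be improved.

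**Theorem 11.** *Let $p^1,\dots,p^r$ be independent and uniform in $[1/4,3/4]^n$. As $n\to\infty$, the probability that a common lower admissible simplex exists tends to $1$ if $r\le n/(125\log_2n)$, and to $0$ if $r\ge3n/\log_2n$.*

*Proof.* Let $r\le n$. Given the other centres, choose a Euclidean unit vector $a$ orthogonal to them. One of its coordinates is at least $n^{-1/2}$ in absolute value, so $|a^Tp^l|\le n^{-2}$ has probability at most $4n^{-3/2}$.

With probability tending to $1$, every centre is therefore at Euclidean distance at least $n^{-2}$ from the span of the others. Then $\|\sum\xi_lp^l\|_\infty\ge n^{-7/2}\|\xi\|_1$, so (7) holds with $\varepsilon=n^{-4}$. Theorem 10 applies when $r(8+124\log_2n)\le n$, which proves the first assertion.

There are at most $2^{n(n+1)}$ simplexes. By Hadamard's inequality, each has volume at most $n^{n/2}/n!\le(e/\sqrt n)^n$. The probability that one of them contains all the centres is thus at most $2^{n(n+1)}(2e/\sqrt n)^{nr}$. This tends to $0$ for $r\ge3n/\log_2n$. ∎

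*Remark.* Condition (7) cannot be omitted: even two functions need not have a common two-sided simplex, however large $n$ is. Let their centres begin with $(a,a)$ and $(a,1-a)$, and suppose that such a simplex exists.

Let $c$ be the barycentric coordinates of the midpoint of $X$. The four centres then have coordinates $c\pm\varphi$ and $c\pm\psi$, with $|\varphi_s|,|\psi_s|\le c_s$. Evaluating $2x_1-1$ and $2x_2-1$ at these centres gives

$$4(2a-1)\le\|\varphi+\psi\|_1+\|\varphi-\psi\|_1=2\sum_s\max\{|\varphi_s|,|\psi_s|\}\le2 .$$

Hence $a\le3/4$. This is the computation behind the inequality of Clauser, Horne, Shimony and Holt [2].

## 6 Conclusion

With admissibility defined by the marginal costs, the $2n$ evaluations of the path method are needed only for very small margins. For $n-k$ large, the margin that guarantees $n+1+k$ vertices is $1/(2^k(n-k))$, up to a relative error $O((n-k)^{-1/2})$.

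These results count evaluations. Every enclosure (2) has excess width at most $2\Delta$, but for a given $f$ the new vertices may give a wider or a narrower interval than the paths. We have not run numerical experiments. The constants have not been optimized, and the proof of Theorem 6 needs $n$ of order $10^9$. In moderate dimensions the usable construction is Algorithm 1. The exact thresholds in small dimensions remain open.
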